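# How Much of a Gaussian Initialization Survives SGD? A Sharp Criterion, and Feature Privacy from Randomized Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SGD draws a full-dimensional Gaussian vector at every step. We ask what happens if only the initialization is Gaussian, and the later noise is discrete, low rank and data dependent. For analytic losses, convex or not, we show that if the step size times the noise covariance exceeds $2\beta$ times the Hessian, then every iterate retains an independent isotropic Gaussian component of variance nearly $\beta$. This holds in any dimension and for superpolynomially many steps, and the constant $2$ is optimal.

As a consequence, randomized response on the labels also protects the features. One pass of ordinary SGD for multiclass logistic regression on randomized labels has excess risk $O(n^{-1/2})$ and full differential privacy at level $\tilde O(n^{-1/4})$. For binary logistic regression we determine the worst-case privacy profile to first order, including the constant.

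## 1 Introduction

Let $S_n=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\mathcal D$, and let $\ell(w,z)$ be a loss with parameter $w\in\mathbb R^d$. We seek a differentially private estimator with small risk
$$\ell(w,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z).$$

Ma, Marinov and Zhang [15] analyze a Langevin form of DP-SGD. It starts from $\mathcal N(0,\beta_0I)$ and follows each gradient step with an isotropic Gaussian step that preserves this law. If $\nabla^2\ell(w,\mathcal D)\preceq\tilde H_{\mathcal D}$ for all $w$, the noise costs $\beta_0\operatorname{trace}(\tilde H_{\mathcal D})$ in risk. For logistic regression this gives excess risk $\tilde O(n^{-1/2})$ at privacy level $\tilde O(n^{-1/4})$, in any dimension.

Their algorithm is thus initialized with all the noise it needs, and a gradient step removes noise only in directions where the current loss is curved. For logistic regression there is one such direction, the feature vector. A flipped label moves the iterate in that same direction. This suggests a question: *can label flips replace all the Gaussian draws after the first?*

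A variance calculation is encouraging. With step size $\eta$, curvature $H$ and noise variance $V$, one step changes a variance $\beta$ by about $\eta^2V-2\eta H\beta$. Equilibrium is at $\beta\asymp\eta$. One example moves the iterate by $O(\eta)$, which is $O(\sqrt\eta)$ standard deviations. At $\eta=n^{-1/2}$ this is the level $n^{-1/4}$ of [15].

Variance alone gives no privacy, however. The initialization can be contracted exponentially, and what replaces it is a nonlinear function of finitely many bits. We prove that the calculation nevertheless gives the right answer.

## 2 Related Work

Privacy amplification by iteration [10, 11, 3] bounds the privacy loss of the last iterate of noisy SGD on convex losses. It has been extended to nonconvex losses on bounded domains [7]. These analyses, like [15], use continuous full-dimensional noise at each step.

Other methods need only one Gaussian draw. Output perturbation [21] adds it after training and relies on the stability of convex SGD. Watkins and Arora [20] recently proved privacy for gradient descent on a perturbed, strongly convex generalized linear objective, where the same Gaussian vector re-enters every step. Hyland and Tople [14] study empirically whether the seed of ordinary SGD provides privacy. Our guarantee is worst case. It needs no convexity, regularization, projection or output noise, and the Gaussian vector is used only as the starting point.

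Randomized response [19] on labels is a basic mechanism for label differential privacy [6, 12], a notion that leaves the features unprotected. We use the standard unbiased correction [17], and obtain protection of the whole example at a much smaller privacy level. The resulting risk exponents are not new (see [15, 4]). The contribution is the criterion, the much weaker noise that it permits, and the exact constant.

The balance between curvature and noise covariance is familiar from the Ornstein–Uhlenbeck approximation of SGD [16]. Altschuler and Chewi [2] derive regularity of Gaussian-driven Langevin dynamics from curvature upper bounds. Our proof is an approximate intertwining in the spirit of [8]. The closest idea we know is that of Hernández, Ranard and Riedel [13], who approximate diffusive quantum and classical dynamics by mixtures of Gaussians that are not too squeezed. We also use Edgeworth-type corrections and the trace exponential method of [1].

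## 3 Main Results

> **Algorithm 1 (SGD from a Gaussian initialization).**
> Input: step size $\eta$ and variance $\beta_0$.
> 1. Draw $w_0\sim\mathcal N(0,\beta_0I)$.
> 2. For $t=1,\dots,n$, draw an independent seed $\omega_t$ and set $w_t=w_{t-1}-\eta\,\mathcal G(w_{t-1},z_t,\omega_t)$.

One iterate is released. The initialization and the seeds remain secret.

**Definition 1** ([9]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $P(\mathcal A(S_n)\in E)\le e^\epsilon P(\mathcal A(S_n')\in E)+\delta$ for every event $E$, whenever $S_n'$ is obtained by replacing one example of $S_n$. Both its features and its label may change.

Our assumptions involve a variance $0<\beta\le\beta_0$, a noise bound $s$, and a number $\Lambda\ge2$. They become weaker as $\Lambda$ grows. Write $\|\cdot\|$ for the operator norm and $\mathcal T_\rho=\{a\in\mathbb C^m:\|\operatorname{Im}a\|_\infty<\rho\}$. The letters $c,C$ denote positive absolute constants, and $Z$ is a standard normal variable.

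**Assumption 1 (regularity).** For each $z$ there is $X=X_z\in\mathbb R^{d\times m}$ with $\|X\|\le1$ and $\operatorname{trace}(XX^\top)\le\Lambda$ such that
$$\ell(w,z)=\phi_z(X^\top w),\qquad \mathcal G(w,z,\omega)=X\psi_{z,\omega}(X^\top w),\qquad \mathbb E_\omega\psi_{z,\omega}=\nabla\phi_z .$$
Each $\psi_{z,\omega}:\mathbb R^m\to\mathbb R^m$ extends holomorphically to $\mathcal T_1$, where $\|\psi_{z,\omega}\|_1\le s$ and $\|\mathbb E_\omega\psi_{z,\omega}\|_1\le\Lambda$. Moreover $\eta s^2\le\Lambda\beta$, and $\|\nabla\ell(w,z)\|_2\le G$ for real $w$.

**Assumption 2 (noise dominates curvature).** For all $w$ and $z$,
$$\eta\operatorname{Cov}_\omega\big(\mathcal G(w,z,\omega)\big)\succeq2\beta\,\nabla^2\ell(w,z)+\frac\beta\Lambda X_zX_z^\top .\tag{1}$$

The noise may take only two values, and it vanishes outside the range of $X_z$.

### Survival of the Initialization

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $K\ge3$ be an integer with
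$$\eta+\beta\le c\,\Lambda^{-6}K^{-4}.\tag{2}$$
For every fixed sequence of examples and every $t$, the law of $w_t$ is within total variation distance $4te^{-K}$ of the law of
$$\bar w_t+\sqrt{(1-1/\Lambda)\beta}\;g,$$
where $\bar w_t$ is some random vector and $g\sim\mathcal N(0,I_d)$ is independent of it. The statement becomes false if the factor $2$ in (1) is replaced by any smaller positive constant.

For fixed $\Lambda$ and $\beta\asymp\eta$, the theorem covers $\exp(\Omega(\eta^{-1/4}))$ steps.

### Privacy and Generalization

**Theorem 2.** Under the hypotheses of Theorem 1, put $\mu=2\eta G/\sqrt{(1-1/\Lambda)\beta}$. For every $t\le n$ and $\epsilon\in[0,1]$, the iterate $w_t$ is $(\epsilon,\delta)$-DP with
$$\delta=\mathbb E\big(e^\epsilon\mu Z-\epsilon+C\Lambda K\eta\big)_++35ne^{-K}.\tag{3}$$
In particular, given $\delta\in(0,1)$, if (2) holds for $K=\lceil\ln(70n/\delta)\rceil$, then $w_t$ is $(\epsilon,\delta)$-DP with
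$$\epsilon=4\mu\sqrt{\ln(2/\delta)}+C\Lambda K\eta,$$
provided this is at most $1$.

If also $\ell(\cdot,\mathcal D)$ is convex with Hessian at most $\tilde H_{\mathcal D}$, then for i.i.d. data and every $w$,
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\,\ell(w_t,\mathcal D)\le\ell(w,\mathcal D)+\frac{\|w\|_2^2}{2\eta n}+\frac{\eta s^2}2+\frac{\beta_0}2\operatorname{trace}(\tilde H_{\mathcal D}).\tag{4}$$

An iterate chosen uniformly from $w_0,\dots,w_{n-1}$ therefore satisfies both guarantees. The privacy bound is the same at every position in the stream, including the last. Several passes in a fixed order are covered by applying group privacy to the concatenated sequence.

### The Exact Privacy Level

Consider binary logistic regression with $\|x\|_2\le1$ and $y\in\{0,1\}$, and let $\sigma(a)=1/(1+e^{-a})$. Randomized response keeps the label with probability $r\in(0,1)$ and otherwise draws it uniformly. Call the result $y'$, and use
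$$\mathcal G=\big(\sigma(x^\top w)-\tilde y\big)x,\qquad\tilde y=\frac12+\frac{y'-1/2}r .$$
Then $\tilde y$ has mean $y$ and variance $V=(1-r^2)/(4r^2)$. Let $\delta_*(\epsilon)$ be the smallest $\delta$ for which $w_n$ is $(\epsilon,\delta)$-DP.

**Theorem 3.** Fix $r\in(0,1)$ and $B>0$. Let $\beta_0=B\eta$ and
$$\mu_*=2\sqrt{\frac{\eta}{\min\{B,2V\}}}.$$
Suppose $\eta\to0$, $\eta n\to\infty$ and $\eta^{1/4}\ln n\to0$, with $d\ge2$ arbitrary. Then for every fixed $a\ge0$,
$$\delta_*(a\mu_*)=(1+o(1))\,\mu_*\,\mathbb E(Z-a)_+ .$$

To first order, this is the profile of a Gaussian mechanism whose ratio of sensitivity to noise is $\mu_*$. The weaker of the two sources of randomness determines the privacy, and initial variance beyond $2\eta V$ does not help. If $B\ge2V$, randomized response at local level $\epsilon_0$ has $r=\tanh(\epsilon_0/2)$ and gives
$$\mu_*=\sqrt{8\eta}\,\sinh(\epsilon_0/2).$$

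### 3.1 Examples: multiclass and nonconvex problems

**Multiclass logistic regression.** Take $m$ classes, $\|x\|_2\le1$, and randomized response with $r\le1/2$. Put $\Pi=I-\mathbf 1\mathbf 1^\top/m$ and
$$X=\Pi\otimes x,\qquad\psi(a)=\operatorname{softmax}(a)-\frac{\mathbf 1}m-\frac1r\Big(e_{y'}-\frac{\mathbf 1}m\Big).$$
On $\mathcal T_1$ we have $\|\operatorname{softmax}\|_1\le1/\cos1<2$, so we may take $s=4/r$. On real arguments, $G=\sqrt2$, $\nabla^2\phi\preceq\Pi/2$ and $\operatorname{Cov}\psi\succeq\Pi/(2mr^2)$. Both assumptions hold with $\beta_0=\beta=\eta/(4mr^2)$ and $\Lambda=64m$. Also $\operatorname{trace}(\tilde H_{\mathcal D})\le m/2$.

Subject to its conditions, Theorem 2 gives
$$\epsilon\le24r\sqrt{m\eta\ln(2/\delta)}+Cm\eta\ln(70n/\delta),\qquad\text{excess risk}\le\frac{\|w\|_2^2}{2\eta n}+\frac{9\eta}{r^2}.$$
Take $r=1/2$ and $\eta=n^{-1/2}$. Once $\sqrt n\ge Cm^6\ln^4(70n/\delta)$, we obtain
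$$\epsilon=O\big(n^{-1/4}\sqrt{m\ln(2/\delta)}\big),\qquad\text{excess risk}=O\big((1+\|w\|_2^2)/\sqrt n\big).$$

Stronger privacy only requires noisier labels. Fix $m$ and $\kappa_0>0$, and let $\delta=n^{-\Theta(1)}$, $n^{-1+\kappa_0}\le\epsilon\le n^{-1/4}$ and $L=m\ln(2/\delta)$. Choose $\eta=(\epsilon^2/(nL))^{1/3}$ and $r=\epsilon/(48\sqrt{\eta L})$. For large $n$ this gives $(\epsilon,\delta)$-DP with excess risk $O\big((1+\|w\|_2^2)L^{1/3}(n\epsilon)^{-2/3}\big)$.

**Nonconvex losses.** Let $\|X_z\|\le1$, and let $\nabla\phi_z$ be holomorphic on $\mathcal T_1$ with $\|\nabla\phi_z\|_1\le\Gamma$, where $\Gamma\ge1$. Cauchy's estimate gives $\nabla^2\phi_z\preceq\Gamma I$. Set $\psi=\nabla\phi_z\pm\Gamma e_j$ with a uniform sign and a uniform index $j$. Both assumptions hold with $s=2\Gamma$, $G=\Gamma$, $\beta=\eta\Gamma/(3m)$ and $\Lambda=12m\Gamma$. Thus one choice among $2m$ values per step gives $\mu\le4\sqrt{m\Gamma\eta}$, with no stability property of the dynamics.

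## 4 Analysis of Algorithm 1

We work with $u_t=w_t/\sqrt\beta$. With $h=\eta/\sqrt\beta$ and $\kappa=\sqrt\beta$, one step is
$$u'=u-hX\psi(\kappa X^\top u).$$
Let $\mathsf P_z$ be its Markov kernel. We identify laws with densities and write $\|\cdot\|_{\rm var}$ for the $L^1$ distance, which is twice the total variation distance.

Set
$$b^2=\Lambda\eta+\beta,\qquad\lambda=\Lambda K,\qquad N=C_0\Lambda^4K^3,$$
where $C_0$ is a large absolute constant. For $c$ small enough, Assumption 1 and (2) give
$$h\kappa=\eta,\qquad h^2s^2\le\Lambda\eta\le b^2,\qquad\kappa\le b,\qquad\lambda Nb^2\le1/8.\tag{5}$$
In particular, $bK$ and $\Lambda b^2$ are smaller than any absolute constant we need.

This section derives the theorems from three propositions, which are proved in Section 5.

### 4.1 Proof of Theorem 1

#### One-Step Analysis

We represent the iterate as a mixture of Gaussians with random covariances. Discrete noise does not simply enlarge a Gaussian covariance. We credit it as if it did, and correct the error by occasionally converting a much larger amount of covariance into randomness of the mean. These conversions are rare enough that the following potential stays small:
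$$\Phi(\Sigma)=\operatorname{trace}\big(e^{\lambda(I-\Sigma)}-I\big).$$

**Proposition 1.** Fix $z$, and let $p=\mathcal N(\bar u,\Sigma)$ with $I/2\preceq\Sigma\preceq I$. There is a random pair $(\bar u^+,\Sigma^+)$, with law depending measurably on $(\bar u,\Sigma)$, such that $0\prec\Sigma^+\preceq I$ and
$$\big\|p\mathsf P_z-\mathbb E\,\mathcal N(\bar u^+,\Sigma^+)\big\|_{\rm var}\le4e^{-K},\qquad\mathbb E\,\Phi(\Sigma^+)\le\Phi(\Sigma)+1 .$$

#### Proof of Theorem 1

Start from $\Sigma_0=I$ and $\bar u_0\sim\mathcal N(0,(\beta_0/\beta-1)I)$. Generate $(\bar u_t,\Sigma_t)$ by Proposition 1, and freeze the chain at the first time $\tau$ at which $\Sigma_\tau\not\succeq(1-1/\Lambda)I$.

Along the chain $\Phi\ge0$ and $\mathbb E\Phi(\Sigma_t)\le t$. Since $\Phi(\Sigma_\tau)\ge e^K-1$, Markov's inequality gives $P(\tau\le t)\le2te^{-K}$.

Let $\nu_t=\mathbb E[\mathbf 1_{\tau>t}\,\mathcal N(\bar u_t,\Sigma_t)]$. Then $\nu_0$ is the law of $u_0$, and
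$$\|\nu_{t-1}\mathsf P_{z_t}-\nu_t\|_{\rm var}\le4e^{-K}+P(\tau=t).$$
Markov kernels contract this norm, so the law of $u_t$ is within $6te^{-K}$ of $\nu_t$.

Assign the missing mass of $\nu_t$ to $\mathcal N(0,I)$, at a further cost of at most $2te^{-K}$. Every component now has covariance at least $(1-1/\Lambda)I$. The mixture is therefore a convolution with $\mathcal N(0,(1-1/\Lambda)I)$, and it is within $8te^{-K}$ of the law of $u_t$ in $\|\cdot\|_{\rm var}$. Optimality of the constant is shown in Section 4.3. ∎

### 4.2 Proof of Theorem 2

#### DP Analysis

**Proposition 2.** Let $p=\mathcal N(\bar u,(1-1/\Lambda)I)$. For each $z$ there are a linear function $L_z$ of $u-\bar u$ and a polynomial $Y_z$ such that
$$\|p\mathsf P_z-(1+L_z+Y_z)p\|_{\rm var}\le e^{-K},\qquad\|L_z\|_{L^2(p)}\le\mu/2,\qquad\|Y_z\|_{L^K(p)}\le C\Lambda K\eta .$$

Suppose the two datasets contain $z$ and $z'$ at position $j\le t$. (If $j>t$ there is nothing to prove.)

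First start step $j$ from such a Gaussian $p$. The variable $L_z-e^\epsilon L_{z'}$ is a centered Gaussian with standard deviation at most $e^\epsilon\mu$. Put $Y=Y_z-e^\epsilon Y_{z'}$ and $\xi=C\Lambda K\eta\le1$, with $C$ large enough that $\|Y\|_{L^K(p)}\le\xi/e$. Then
$$\mathbb E(Y-\xi)_+\le\xi\,\mathbb E|Y/\xi|^K\le e^{-K}.$$
Since $e^\epsilon-1\ge\epsilon$, it follows that
$$\int(p\mathsf P_z-e^\epsilon p\mathsf P_{z'})_+\le\mathbb E(e^\epsilon\mu Z-\epsilon+\xi)_++5e^{-K}.$$

By convexity, this bound also holds for mixtures of such $p$. The law of $u_{j-1}$ is the same for both datasets. By Theorem 1, replacing it by a mixture costs at most $(1+e)8ne^{-K}\le30ne^{-K}$. The later steps apply the same kernels to both laws. This proves (3).

The explicit value of $\epsilon$ follows from $\mathbb E(Z-a)_+\le e^{-a^2/2}/\sqrt{2\pi}$ for $a\ge0$, together with $e\sqrt2<4$.

#### Generalization Analysis

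Compare the iterates with $w^\circ=w+w_0$. Unbiasedness, convexity and $\|\mathcal G\|_2\le s$ give
$$2\eta\,\mathbb E[\ell(w_{t-1},\mathcal D)-\ell(w^\circ,\mathcal D)]\le\mathbb E\|w_{t-1}-w^\circ\|_2^2-\mathbb E\|w_t-w^\circ\|_2^2+\eta^2s^2 .$$
Sum over $t$ and use $w_0-w^\circ=-w$. Taylor's theorem gives $\mathbb E\ell(w^\circ,\mathcal D)\le\ell(w,\mathcal D)+\frac{\beta_0}2\operatorname{trace}(\tilde H_{\mathcal D})$, and (4) follows. ∎

### 4.3 Proof of Theorem 3

#### Upper Bound

We have $|\sigma|\le1$ on $\mathcal T_1$ and $\sigma'\le1/4$ on $\mathbb R$. For every sufficiently large fixed $\Lambda$, both assumptions hold with
$$G=1,\qquad s=2+1/r,\qquad\beta=\eta\min\Big\{B,\frac V{1/2+1/\Lambda}\Big\}.$$
Take the largest $K$ allowed by (2), so that $K\asymp\eta^{-1/4}$. Both $K\eta$ and $ne^{-K}$ are $o(\sqrt\eta)$. Hence (3) gives
$$\limsup\frac{\delta_*(a\mu_*)}{\mu_*}\le\mathbb E\Big(\frac\mu{\mu_*}Z-a\Big)_+ .$$
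The ratio $\mu/\mu_*$ does not depend on $\eta$, and it tends to $1$ as $\Lambda\to\infty$.

#### Lower Bound

**Proposition 3.** In the setting of Theorem 3, fix $A>0$. The first $n-1$ examples can be chosen so that $w_{n-1,1}/\sqrt\eta\to\mathcal N(0,v_A)$ in law and $w_{n-1,2}\to\rho_A$ in probability. Here $v_A\to\min\{B,2V\}$ and $\rho_A\to\infty$ as $A\to\infty$.

Fix $\alpha\in(0,1)$. Let the last example have label $0$ and one of the two feature vectors
$$x_\pm=\mp\sqrt{1-\alpha^2}\,e_1+\alpha e_2 .$$
Let $f:\mathbb R\to[0,1]$ have two bounded derivatives, and put $Z_\eta=w_{n-1,1}/\sqrt{\eta v_A}$. The last corrected label has mean zero, so Taylor's theorem gives
$$\mathbb E_\pm f\Big(\frac{w_{n,1}}{\sqrt{\eta v_A}}\Big)=\mathbb Ef(Z_\eta)\pm\sqrt{\frac{\eta(1-\alpha^2)}{v_A}}\;\mathbb E\big[f'(Z_\eta)\,\sigma(x_\pm^\top w_{n-1})\big]+O(\eta).$$
Since $\delta_*(\epsilon)\ge\mathbb E_+f-e^\epsilon\mathbb E_-f$, we obtain
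$$\liminf\frac{\delta_*(a\mu_*)}{\mu_*}\ge\sqrt{\frac{(1-\alpha^2)\min\{B,2V\}}{v_A}}\;\sigma(\alpha\rho_A)\,\mathbb Ef'(Z)-a\,\mathbb Ef(Z).$$
Let $A\to\infty$ and then $\alpha\to0$. By Gaussian integration by parts, the right side tends to $\mathbb E[(Z-a)f(Z)]$. Letting $f$ approach the indicator of $(a,\infty)$ proves Theorem 3. ∎

#### Optimality of the Constant in Theorem 1

Suppose Theorem 1 held with a constant $c_2\in(0,2)$ in (1). In the setting of Proposition 3, take $B=4V/c_2$ and $\beta=\eta V/(c_2/4+1/\Lambda)$. For large $\Lambda$ and $A$, the number $v=(1-1/\Lambda)\beta/\eta$ exceeds $v_A$.

The characteristic function of $w_{n-1,1}/\sqrt\eta$ at $1$ would then have modulus at most $e^{-v/2}+o(1)$. By Proposition 3 it converges to $e^{-v_A/2}$, a contradiction. ∎

## 5 Proofs of Technical Lemmas and Propositions

We use three standard facts. The first two can be found in [18] and the third in [5]. Below, $F=\sum_lF^{(l)}$ is the decomposition of a square-integrable function of a standard Gaussian vector into Hermite components of degree $l$.

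* Hypercontractivity: $\|F^{(l)}\|_{L^k}\le(k-1)^{l/2}\|F^{(l)}\|_{L^2}$ for $k\ge2$.
* If $F$ is smooth with square-integrable derivatives, then $\mathbb E\|\nabla^lF\|_{\rm HS}^2=\sum_{j\ge l}\frac{j!}{(j-l)!}\|F^{(j)}\|_{L^2}^2\ge l!\sum_{j\ge l}\|F^{(j)}\|_{L^2}^2$.
* Golden–Thompson: $\operatorname{trace}e^{A+B}\le\operatorname{trace}(e^Ae^B)$ for symmetric $A,B$.

### 5.1 Hermite Expansion of One Step

For $f$ holomorphic near the origin, let $f_l$ be its homogeneous Taylor term of degree $l$, and let $f_{\le K}=\sum_{l\le K}f_l$. Put $|f|_\rho=\sup_{\|\zeta\|_\infty<\rho}|f(\zeta)|$. Cauchy's formula gives $|f_l|_\rho\le|f|_\rho$. For a real matrix $U$, write $D_U=-U^\top\nabla$.

**Lemma 1.** Let $f$ have real Taylor coefficients and $|f|_\rho<\infty$. Let $p$ be a Gaussian density with covariance $\Sigma$, and suppose $\|\Sigma^{-1/2}U\|\le a$. For $l\ge1$:

(a) $\|\nabla^lf(0)\|_{\rm HS}\le l!\,\rho^{-l}|f|_\rho$.

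(b) $\|f_l(D_U)p/p\|_{L^k(p)}\le|f|_\rho\,(a\sqrt{kl}/\rho)^l$ for $k\ge2$.

(c) Suppose $F\in L^2(p)$ and $\int e^{\theta^\top y}Fp=f(U^\top\theta)\int e^{\theta^\top y}p$ for all small real $\theta$. Then $F^{(l)}=f_l(D_U)p/p$.

*Proof.* Write $f=\sum_\alpha c_\alpha\zeta^\alpha$ and $\mathsf T=\nabla^lf(0)/l!$. Parseval's identity on the torus gives
$$\|\mathsf T\|_{\rm HS}^2=\sum_{|\alpha|=l}c_\alpha^2\frac{\alpha!}{l!}\le\sum_{|\alpha|=l}c_\alpha^2\le\rho^{-2l}|f|_\rho^2,$$
which is (a).

For the other parts, change variables so that $p$ is standard and $\|U\|\le a$. The Hermite polynomials $\mathrm{He}_\alpha=(-\nabla)^\alpha p/p$ are orthogonal with squared norms $\alpha!$. Hence $f_l(D_U)p/p$ is a Hermite component of degree $l$, with squared norm
$$l!\,\|U^{\otimes l}\mathsf T\|_{\rm HS}^2\le l!\,a^{2l}\|\mathsf T\|_{\rm HS}^2 .$$
Hypercontractivity gives (b). Part (c) follows by comparing Taylor coefficients, using $e^{\theta^\top y-\|\theta\|_2^2/2}=\sum_\alpha\theta^\alpha\mathrm{He}_\alpha(y)/\alpha!$. ∎

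Now fix $z$, and let $u\sim p=\mathcal N(\bar u,\Sigma)$ with $I/2\preceq\Sigma\preceq I$. Define
$$U=b\,[X,\ \Sigma X]\in\mathbb R^{d\times2m},\qquad\gamma=\Lambda\eta/b^2\le1 .$$
Then $\|U\|^2\le2b^2$ and $\|\Sigma^{-1/2}U\|\le2b$. On the unit polydisc of $\mathbb C^{2m}$, define
$$M(\zeta_1,\zeta_2)=\mathbb E_{u,\omega}\exp\Big(-\frac hb\,\zeta_1^\top\psi\Big(\kappa X^\top u+\frac\kappa b\zeta_2\Big)\Big).$$
Tilting $p$ by $e^{\theta^\top u}$ shifts its mean by $\Sigma\theta$. Therefore, for small real $\theta$,
$$\mathbb Ee^{\theta^\top u'}=M(U^\top\theta)\,\mathbb Ee^{\theta^\top u}.\tag{6}$$

**Lemma 2.** We have $M_1=-\frac hb\zeta_1^\top\mathbb E\nabla\phi(\kappa X^\top u)$, $|M_1|_1\le\sqrt\gamma$ and $|M-1-M_1|_1\le3\gamma$.

*Proof.* The formula for $M_1$ follows by differentiation. The exponent in $M$ has modulus at most $hs/b\le\sqrt\gamma\le1$. This bounds $M_1$, and it shows that replacing $e^x$ by $1+x$ changes $M$ by at most $\gamma$.

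After this replacement, averaging over $\omega$ turns $\psi$ into $\nabla\phi$. For real $a$ and $\|\zeta_2\|_\infty<1$, the Schwarz lemma gives
$$\|\nabla\phi(a+\tfrac\kappa b\zeta_2)-\nabla\phi(a)\|_1\le2\Lambda\kappa/b .$$
Dropping $\zeta_2$ therefore costs at most $2\Lambda h\kappa/b^2=2\gamma$. ∎

**Lemma 3.** $\|p\mathsf P_z-M_{\le K}(D_U)p\|_{\rm var}\le e^{-K}$.

*Proof.* Fix $\omega$. We first invert the step. On $\mathcal T_{3/4}$, Cauchy's estimate bounds the derivative of $\psi$, as a map from $\ell_\infty$ to $\ell_1$, by $4s$. Also $\|X^\top Xv\|_\infty\le\|v\|_1$ and $\eta s\le b^2\le1/8$. Hence, for $a\in\mathcal T_{1/2}$, the map
$$v\mapsto\psi(a+\eta X^\top Xv)$$
is a $\frac12$-contraction of the complex $\ell_1$ ball of radius $s$. Its fixed point $\chi(a)$ is holomorphic in $a$, is real for real $a$, and has $\|\chi\|_1\le s$. By Cauchy's estimate, $\|\chi'\|\le4s$ on $\mathcal T_{1/4}$.

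The step $u\mapsto u'$ is the identity minus a contraction, so it is a diffeomorphism. Its inverse is $y\mapsto y+hX\chi(\kappa X^\top y)$. Put
$$a=\kappa X^\top y,\qquad v=hsX^\top\Sigma^{-1}(y-\bar u).$$
By change of variables, the density of $u'$ at $y$, divided by $p(y)$, equals
$$\Psi(a,v)=\exp\Big(-\frac{\chi(a)^\top v}s-\frac{h^2}2\chi(a)^\top X^\top\Sigma^{-1}X\chi(a)\Big)\det\big(I+\eta X\chi'(a)X^\top\big).$$

The matrix $\eta X\chi'X^\top$ has nuclear norm at most $4\eta s\Lambda\le1$, so the determinant has modulus at most $e$. Thus $|\Psi|\le Ce^{\|v\|_2}$ on the polydisc of radius $1/4$ around any real point $(a,v)$. The same holds after averaging over $\omega$.

Write $y=\bar u+\Sigma^{1/2}g$ with $g$ standard Gaussian, and regard $F=p\mathsf P_z/p$ as a function of $g$. The affine map $g\mapsto(a,v)$ has linear part of norm at most $2b$. Lemma 1(a) gives
$$\|\nabla^lF\|_{\rm HS}\le C\,l!\,(8b)^le^{\|v\|_2}.$$
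The vector $v$ is a centered Gaussian with $\mathbb E\|v\|_2^2\le2\Lambda b^2\le1$, so $\mathbb Ee^{2\|v\|_2}\le C$. Taking $l=K+1$, we conclude that
$$\Big\|\sum_{j>K}F^{(j)}\Big\|_{L^2}\le C\sqrt{(K+1)!}\,(8b)^{K+1}\le e^{-K}.$$
By (6) and Lemma 1(c), the remaining components sum to $M_{\le K}(D_U)p/p$. ∎

### 5.2 Gaussian Mixtures

*Proof of Proposition 1.*

**Step 1: extract the mean and covariance.** Let $Q=M_1+M_2-M_1^2/2$ be the second-order Taylor polynomial of $\ln M$, and let $R=Me^{-Q}-1$. Lemma 2 gives
$$|Q_1|_1\le\sqrt\gamma,\qquad|Q_2|_1\le4\gamma,\qquad|R|_1\le C\gamma,\qquad R_{\le2}=0 .$$
Write $Q_2(\zeta)=\frac12\zeta^\top T\zeta$ with $T$ symmetric, so that $\|T\|\le8\gamma$.

Let $\mathcal V$ be the covariance of $X\psi(\kappa X^\top u)$ over $(u,\omega)$, and let $\mathcal H=\mathbb E\nabla^2\ell(\kappa u,z)$. Equation (6) and Gaussian integration by parts give two expressions for the change in covariance:
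$$\Delta_0:=\operatorname{Cov}(u')-\Sigma=UTU^\top=h^2\mathcal V-\eta(\mathcal H\Sigma+\Sigma\mathcal H).\tag{7}$$
In particular $\|\Delta_0\|\le16b^2$.

Define
$$p_1=\mathcal N(\mathbb Eu',\Sigma+\Delta_0),\qquad\tilde p=(1+R_{\le K}(D_U))\,p_1,\qquad f=(1+R_{\le K})\,e^Q .$$
Since $\Sigma+\Delta_0\prec2\Sigma$, we have $\tilde p/p\in L^2(p)$. The Laplace transform of $\tilde p$ is $f(U^\top\theta)$ times that of $p$, and $f_{\le K}=M_{\le K}$. For $l>K$, using $(l/K)^K\le e^l$,
$$|f|_{\sqrt l}\le CK\,l^{K/2}e^{5l}\le(C\sqrt K)^l .$$
Apply Lemma 1(c), and then Lemma 1(b) with $k=2$ and $\rho=\sqrt l$. Together with Lemma 3, this gives
$$\|\tilde p-p\mathsf P_z\|_{\rm var}\le e^{-K}+\sum_{l>K}(Cb\sqrt K)^l\le2e^{-K}.\tag{8}$$

**Step 2: make the mixture positive.** Set
$$q=\frac\eta{8\Lambda Nb^2}=\frac\gamma{8\Lambda^2N}<1,\qquad p_2=\mathcal N(\mathbb Eu',\Sigma+\Delta_0-NUU^\top).$$
The covariance of $p_2$ is positive definite by (5).

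Let $\pi$ be the density of $\mathcal N(0,NI_{2m})$, and let $P=R_{\le K}(-\nabla)\pi/\pi$. We have $p_1(y)=\int p_2(y-U\zeta)\pi(\zeta)\,d\zeta$. On $p_2(y-U\zeta)$ the operator $D_U$ acts as $\nabla_\zeta$. Integration by parts gives the exact identity
$$\tilde p(y)=(1-q)p_1(y)+q\int p_2(y-U\zeta)\Big(1+\frac{P(\zeta)}q\Big)\pi(\zeta)\,d\zeta .\tag{9}$$

By Lemma 1(b) with $a=N^{-1/2}$,
$$\|P\|_{L^K(\pi)}\le C\gamma\sum_{l=3}^K\Big(\frac{Kl}N\Big)^{l/2}\le C\gamma\Big(\frac KN\Big)^{3/2}\sum_{l\ge3}l^{3/2}\Big(\frac{K^2}N\Big)^{(l-3)/2}\le\frac{Cq}{\sqrt{C_0}}\le\frac qe .$$
The signed density $(1+P/q)\pi$ has total mass $1$, and its negative part has mass at most $\mathbb E_\pi|P/q|^K\le e^{-K}$. Replacing it by its normalized positive part changes it by at most $2e^{-K}$.

By (8) and (9), $p\mathsf P_z$ is therefore within $4e^{-K}$ of a probability mixture of Gaussians. Their covariance is $\Sigma+\Delta$, where
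$$\Delta=U(T-JNI)U^\top,\qquad J\sim\operatorname{Bernoulli}(q).$$

**Step 3: bound the potential.** Let $W=e^{\lambda(I-\Sigma)}$, which commutes with $\Sigma$, and let $\vartheta=\operatorname{trace}(WXX^\top)$. Averaging (1) over $u$ and using the law of total covariance gives
$$h^2\mathcal V-2\eta\mathcal H\succeq\frac\eta\Lambda XX^\top .$$
Since $W\succeq W\Sigma\succeq W/2$ and $\mathcal V\succeq0$, equation (7) implies
$$\operatorname{trace}(W\Delta_0)\ge\operatorname{trace}\big(W\Sigma(h^2\mathcal V-2\eta\mathcal H)\big)\ge\frac{\eta\vartheta}{2\Lambda}.$$
Also $\operatorname{trace}(WUU^\top)\le2b^2\vartheta$, because $\Sigma W\Sigma\preceq W$. Hence
$$\mathbb E\operatorname{trace}(W\Delta)\ge\frac{\eta\vartheta}{2\Lambda}-2qNb^2\vartheta=\frac{\eta\vartheta}{4\Lambda}.$$

Next, $\Delta^2\preceq2b^2\|T-JNI\|^2\,UU^\top$. Using $N\ge512\Lambda^2$ and (5),
$$\mathbb E\operatorname{trace}(W\Delta^2)\le4b^4\vartheta\,(128\gamma^2+2qN^2)=\frac{\eta\vartheta}\Lambda\big(512\Lambda^3\eta+Nb^2\big)\le\frac{\eta\vartheta}{4\Lambda\lambda}.$$
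Finally, $\lambda\|\Delta\|\le4\lambda Nb^2\le1$, so $e^{-\lambda\Delta}\preceq I-\lambda\Delta+\lambda^2\Delta^2$. The Golden–Thompson inequality now gives
$$\mathbb E\,\Phi(\Sigma+\Delta)\le\Phi(\Sigma)-\lambda\,\mathbb E\operatorname{trace}(W\Delta)+\lambda^2\,\mathbb E\operatorname{trace}(W\Delta^2)\le\Phi(\Sigma).$$

**Step 4: cap the covariance.** Obtain $\Sigma^+$ from $\Sigma+\Delta$ by lowering every eigenvalue above $1$ to $1$. Add the removed Gaussian component to the random mean, which leaves the mixture unchanged.

Since $\Sigma+\Delta-I\preceq8\gamma UU^\top$, the potential increases by at most
$$\lambda\operatorname{trace}(\Sigma+\Delta-I)_+\le8\lambda\gamma\operatorname{trace}(UU^\top)\le16\lambda\Lambda b^2\le1 .$$
Every object in the construction is a Borel function of $(\bar u,\Sigma)$. ∎

### 5.3 Differential Privacy

*Proof of Proposition 2.* Apply Lemma 3 with $\Sigma=(1-1/\Lambda)I$, and set
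$$L_z=\frac{M_1(D_U)p}p,\qquad Y_z=\sum_{l=2}^K\frac{M_l(D_U)p}p .$$
By Lemma 2,
$$L_z(y)=-h\,\big(\mathbb E\nabla\ell(\kappa u,z)\big)^\top\Sigma^{-1}(y-\bar u).$$
Its standard deviation is at most $hG/\sqrt{1-1/\Lambda}=\mu/2$. Lemma 1(b), applied to $M-1-M_1$, gives
$$\|Y_z\|_{L^K(p)}\le3\gamma\sum_{l=2}^K(2b\sqrt{Kl})^l\le12\gamma b^2K\sum_{l\ge2}l\,(2bK)^{l-2}\le C\Lambda K\eta .\qquad∎$$

### 5.4 The Worst-Case Dataset

*Proof of Proposition 3.* Let $k=\lfloor A/\eta\rfloor$, so that eventually $2k<n$. Use $k$ examples $(e_2,1)$. If $B>2V$, also use $k$ examples with feature $e_1$ and alternating labels. All remaining examples have feature $0$. The two coordinates evolve separately, and the map $v\mapsto v-\eta\sigma(v)$ is $1$-Lipschitz.

Compare the second coordinate with the noiseless recursion started at $0$. The mean squared difference starts at $B\eta$ and grows by at most $\eta^2V$ in each of the $k$ steps, so it is $O(\eta)$. The noiseless recursion is Euler's method for $\dot\rho=1-\sigma(\rho)$. Its limit at time $A$ solves $\rho_A+e^{\rho_A}=1+A$, so $\rho_A\to\infty$.

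If $B\le2V$, the first coordinate is never updated and $v_A=B$. Otherwise, number its $k$ updates consecutively and compare it with
$$v_t=(1-\eta/4)v_{t-1}+\eta(\tilde y_t-\tfrac12),\qquad v_0=w_{0,1}.$$
The alternating labels give $|\mathbb Ev_t|\le\eta/2$, and $\mathbb Ev_t^2=O(\eta)$. Since $|\sigma(v)-\frac12-\frac v4|\le v^2$, the expected absolute difference between the two recursions is at most $\eta\sum_{t<k}\mathbb Ev_t^2=O(\eta)$.

By Lindeberg's theorem, $v_k/\sqrt\eta$ converges in law to a centered Gaussian with variance
$$v_A=2V+(B-2V)e^{-A/2}.\qquad∎$$

## 6 Conclusion

A Gaussian initialization survives SGD as long as the gradient noise replaces the variance that curvature removes. The replacement may be discrete, degenerate and data dependent, and the constant suggested by the variance calculation is exact. For logistic regression, randomized labels can therefore replace the isotropic noise of DP-SGD while preserving its dimension-independent rates.

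The results require analytic losses and small steps, and they protect a single released iterate. We have not optimized the powers of $\Lambda$ and $K$ in (2), so the bounds are not yet suitable for numerical privacy accounting.

## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
2. J. Altschuler and S. Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. Preprint, 2024.
3. J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.
4. R. Arora, R. Bassily, C. Guzmán, M. Menart and E. Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014.
5. R. Bhatia. *Matrix Analysis*. Springer, 1997.
6. K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. *COLT*, 2011.
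7. E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. *ICLR*, 2025.
8. P. Diaconis and J. Fill. Strong stationary times via a new form of duality. *Ann. Probab.*, 1990.
9. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
10. V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. arXiv:1808.06651.
11. V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. arXiv:2005.04763.
12. B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi and C. Zhang. Deep learning with label differential privacy. *NeurIPS*, 2021.
13. F. Hernández, D. Ranard and C. J. Riedel. Classical correspondence beyond the Ehrenfest time for open quantum systems with general Lindbladians. Preprint, 2023.
14. S. Hyland and S. Tople. An empirical study on the intrinsic privacy of stochastic gradient descent. arXiv:1912.02919.
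15. Y.-A. Ma, T. Marinov and T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836.
16. S. Mandt, M. Hoffman and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
17. N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
18. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
19. S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
20. A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.
21. X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha and J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. *SIGMOD*, 2017.
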